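# Factual Knowledge at the Edge of Chaos: A Formula for the Hilberg Exponent of Excitatory Recurrent Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dębowski proved that no finite-state process, even with uncomputable transition probabilities, satisfies Hilberg's law or describes independent facts at a power-law rate. We study the same question for recurrent networks with finitely many real weights, exact arithmetic, and a bounded stationary state. For every smooth model of this kind, we bound the Hilberg exponent of algorithmic mutual information in terms of the largest Jacobian along the text. For excitatory networks, whose Jacobians are block diagonal with positive blocks, and for almost every bias, we prove an exact formula. The Hilberg exponent equals the growth exponent of the deepest valley of the log-Jacobian, that is, of a contraction followed by an expansion. The formula holds in all ergodic regimes without a positive Lyapunov exponent and, for diagonal networks, in all ergodic physical regimes. If the recurrence is linear and rational apart from the bias, the same exponent counts the facts. For a single neuron whose log-gain has constant conditional mean $\lambda$ and nonvanishing conditional variance, the excess complexity in physical regimes is $O(\log n)$ for $\lambda\neq0$ and of order $\sqrt n$ for $\lambda=0$. At this critical point, two explicit one-neuron models are perigraphic.

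**Keywords:** recurrent language models; Hilberg's hypothesis; perigraphic processes; algorithmic mutual information; Lyapunov exponents; edge of chaos

## 1. Introduction

This article asks when a language model with finitely many real parameters can convey factual knowledge at a power-law rate. For a class of recurrent networks, we reduce the question to one dynamical quantity. Section 1.1 describes the background, and Section 1.2 summarizes the results.

### 1.1. Historical and Conceptual Background

Chomsky rejected finite-state models of language on syntactic grounds [2]. Dębowski [1] gave a semantic argument. A stationary process is called perigraphic if a power-law number of bits of a fixed incompressible sequence can be computed from its texts [4]. Such a process obeys an algorithmic version of Hilberg's law [3], the power-law growth of mutual information between adjacent blocks. Finite-state processes have neither property, whatever real numbers serve as their transition probabilities. Hilberg proposed the exponent $1/2$, and compression experiments suggest an upper bound near $0.8$ [5]. The law has since been linked to neural scaling [6].

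Behind the refutation lies a larger question, raised in the introduction of [1]: can any finite theory account for language? The usual expectation is that a power law rules this out. Regular models with finitely many parameters have logarithmic redundancy [7], and power laws are associated with nonparametric models [8]. The Santa Fe and Oracle processes of [1] indeed consult an infinite table. Recent results on neural models likewise compare Hilberg's law with the size of the model or of its state [6,9].

These arguments do not settle the case of recurrent networks with real weights. One real number can store infinitely many bits, and a suitably programmed system can read them [10,11]. Perigraphicness demands more, however. The same bits must be recoverable by a reader who starts anywhere in a stationary text and does not know the hidden state.

Our answer draws on several earlier ideas.

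- The link between memory and products of Jacobians is classical [12], and contracting networks are known to have short memory [13].
- Complexity and computational power have long been associated with the edge of chaos [14,15]. At the period-doubling threshold, however, block information grows only logarithmically [16].
- Pesin's formula expresses the entropy rate through positive Lyapunov exponents [17].
- The closest dynamical idea is due to Dawson, Grebogi, Sauer, and Yorke [18]. They observed that an exponent fluctuating about zero obstructs the shadowing of perturbed orbits.
- Daubechies and Yılmaz [19] recovered a parameter of an analog encoder from its bit streams with exponential precision.
- Random compositions of affine contractions and expansions were studied in [20], and a square-root correction to complexity is known for random walks in random sceneries [21].

We show that the failure of shadowing, suitably measured, determines the Hilberg exponent.

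### 1.2. Aims and Plan of the Article

Consider the logarithm of the Jacobian of the current state with respect to the initial state, as a function of time. A *valley* of depth $L$ is a fall of this function by $L$ followed by a rise by $L$. The fall suppresses the reader's ignorance of the initial state. The rise then magnifies the $L$th binary digit of a weight to a visible size.

We obtain four kinds of results.

1. A smooth recurrent model with a bounded stationary state can satisfy Hilberg's law only if its largest log-Jacobian grows as a power of the text length (Theorem 1). This extends the refutation of [1] to stable networks with arbitrary real weights.
2. For excitatory networks with almost any bias, the Hilberg exponent equals the growth exponent of the deepest valley (Theorems 2 and 3). This is the main result. It needs no mixing assumption. It does need constant Lyapunov exponents, and positive exponents are allowed only for single neurons in physical regimes.
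3. For linear recurrences that are rational apart from the bias, this exponent also counts the facts (Theorem 4).
4. For a neuron with constant drift, the power law appears exactly at zero drift, with exponent $1/2$ (Theorem 5). Two neurons suffice for any exponent in $(1/2,1)$ (Theorem 6).

Sections 2 and 3 fix the definitions. Sections 4, 5, and 6 treat stable, excitatory, and critical models. Section 7 discusses the meaning and the limits of the results, and Section 8 concludes. The proofs are collected in Appendix A.

## 2. Hilberg Exponents and Facts

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process over a finite alphabet $\mathbb X$, with entropy rate $h$. Logarithms are binary, and $K$ is the prefix Kolmogorov complexity [22]. We define the **excess complexity** and the **algorithmic mutual information** by
$$\Delta(n):=\mathbf E\,K(X_1^n)-nh,\qquad J_n:=K(X_{-n+1}^0)+K(X_1^n)-K(X_{-n+1}^0,X_1^n).$$
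Note that $\Delta(n)\ge \mathbf E\,K(X_1^n)-H(X_1^n)\ge0$. The **Hilberg exponent** of a sequence is
$$\operatorname{hilb}a(n):=\limsup_{n\to\infty}\frac{\log\max\{1,a(n)\}}{\log n}.$$

A binary sequence $z$ is **algorithmically random** if $K(z_1^k)\ge k-O(1)$. A **knowledge extractor** is a computable function $g:\mathbb N\times\mathbb X^*\to\{0,1,2\}$. The number of facts described by the text is measured by
$$U_n^{g,z}:=\min\{k\ge1:g(k,X_1^n)\ne z_k\}.$$
Let $\beta^+$ be the supremum of $\operatorname{hilb}\mathbf E\,U_n^{g,z}$ over all extractors $g$ and all algorithmically random $z$. The process is **perigraphic** if $\beta^+>0$.

We use three results stated in [1] as Theorem 1 and Equations (23), (25), and (53).

- **(F1)** If $a(n)/n\to0$, then $\operatorname{hilb}a(n)\le\operatorname{hilb}\,[2a(n)-a(2n)]$.
- **(F2)** We have $\beta_K:=\operatorname{hilb}\Delta(n)=\operatorname{hilb}\mathbf E\,J_n$, and $\operatorname{hilb}J_n\le\beta_K$ almost surely.
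- **(F3)** We have $\beta^+\le\beta_K$.

## 3. Some Classes of Recurrent Models

**Definition 1** (recurrent model). *A recurrent model consists of*

- *a weight vector $\omega\in\mathbb R^p$;*
- *maps $f_x(s,\omega)\in\mathbb R^d$, one for each $x\in\mathbb X$, that are computable and twice continuously differentiable in $(s,\omega)\in\mathbb R^d\times\mathbb R^p$;*
- *a readout $\varepsilon(x|s,\omega)$, which is a probability distribution on $\mathbb X$ that is computable and locally Lipschitz in $(s,\omega)$.*

The architecture is computable, but the weights are arbitrary reals. We usually omit $\omega$ from the notation. The model generates text by the rules
$$s_t=f_{X_t}(s_{t-1}),\tag{1}$$
$$P\big(X_t=x\,\big|\,(s_j,X_j)_{j<t}\big)=\varepsilon(x|s_{t-1}).\tag{2}$$
The definition covers Elman networks, LSTMs, and selective state-space models with smooth activations, sampled at any positive temperature.

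A **trajectory** is a stationary process $(s_t,X_t)_{t\in\mathbb Z}$ that satisfies (1) and whose states lie in a fixed compact set. A **regime** is a trajectory that also satisfies (2). In a regime, the **sampling entropy** $h_\varepsilon:=H(X_1|s_0)$ satisfies $nh_\varepsilon=H(X_1^n|s_0)$. Hence $h\ge h_\varepsilon$.

A chaotic model can have many regimes, most of which are not reached from typical initial states. Start the model from a state distributed uniformly on a box, and suppose that the states stay in a fixed compact set. Let $\mu_n$ be the average over $0\le t<n$ of the laws of $(s_{t+j},X_{t+j+1})_{j\ge0}$. By compactness, the sequence $\mu_n$ has weak limit points. By continuity of $f$ and $\varepsilon$, each of them extends to a regime. We call such regimes **physical**.

We use the maximum norm for vectors and the induced norm for matrices. Along a trajectory, write
$$A_t:=\frac{\partial f_{X_t}}{\partial s}(s_{t-1}),\qquad D_{u,t}:=A_tA_{t-1}\cdots A_{u+1},$$
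where $D_{t,t}$ is the identity. Thus $D_{u,t}$ is the Jacobian of $s_t$ with respect to $s_u$ when the text is held fixed.

## 4. Stable Models

We measure the largest **gradient explosion** in a text of length $n$ by
$$G_n:=\max_{0\le u\le t\le n}\log\|D_{u,t}\|.$$

**Theorem 1.** *In every regime of a recurrent model,*
$$\Delta(n)\le2(d+p)\,\mathbf E\,G_n+O(\log n).$$
*Consequently, $\beta^+\le\beta_K\le\operatorname{hilb}\mathbf E\,G_n$.*

In particular, if the products of Jacobians grow at most polynomially in $n$, then $\Delta(n)=O(\log n)$. Such a model neither satisfies Hilberg's law nor is perigraphic, even if its weights are uncomputable.

One example is the Bayes filter of a finite-state process with strictly positive labeled transition matrices. In log-odds coordinates, each row of $D_{u,t}$ is a difference of two subprobability vectors, so $G_n\le1$. For these processes, the conclusion of [1] therefore survives sampling at any positive temperature.

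## 5. Excitatory Models

Large gradients alone need not produce a power law, since the text may carry no information about the state. We now describe a class of networks in which the text is forced to carry it.

**Definition 2** (excitatory model). *A recurrent model is excitatory if*
$$f_x(s)=\varphi_x(s)+\theta\mathbf 1,\qquad \mathbf 1:=(1,\dots,1),$$
*and the following conditions hold.*

- *The bias $\theta$ is one of the weights, and $\varphi_x$ is a computable function of $s$ and of some other weights $\omega'$, called the recurrent weights.*
- *The coordinates, called neurons, are partitioned into groups. For all $x$ and $s$, the derivative $\partial\varphi_x^i/\partial s^j$ is positive if $i$ and $j$ are in the same group and zero otherwise.*

Let $z$ be the binary expansion of the fractional part of $\theta$. We call the bias **generic** if $z$ is algorithmically random relative to an oracle for $\omega'$. For each $\omega'$, Lebesgue almost every bias is generic. The readout may depend on $\theta$, and its own weights are unrestricted.

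With one group, the class contains tanh Elman networks with a positive recurrent matrix. With singleton groups, it contains diagonal recurrences with positive token-dependent gates, as in [23], and independently recurrent networks [24] with tanh activations and positive recurrent weights.

For a group $I$, let $D^I_{u,t}$ be the corresponding block of $D_{u,t}$. The **gain walk** of the group is
$$S^I_t:=\log\|D^I_{0,t}\|.$$
For a single neuron, it is the sum $\sum_{j=1}^t\log\varphi'_{X_j}(s_{j-1})$. By the subadditive ergodic theorem, the **Lyapunov exponent** $\lambda_I:=\lim_n S_n^I/n$ exists almost surely. It is constant if the trajectory is ergodic.

The central quantity of this article is the **valley depth**
$$V_n^I:=\max_{0\le u\le v\le t\le n}\min\{S^I_u-S^I_v,\;S^I_t-S^I_v\}.$$
We put
$$V_n:=\max_IV_n^I,\qquad\beta_{\rm val}:=\operatorname{hilb}\mathbf E\,V_n.$$

**Theorem 2.** *Along every trajectory of an excitatory model with a generic bias,*
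$$\mathbf E\,K(X_1^n)-H(X_1^n)\ge\mathbf E\,V_n-O(\log n).$$

This theorem does not use rule (2). The tokens may come from any decoding procedure, or from a larger network in which the excitatory model is the first layer.

The bound of Theorem 2 gives the right exponent.

**Theorem 3** (valley formula). *Consider a regime of an excitatory model with a generic bias and almost surely constant Lyapunov exponents. Suppose that either*

*(a) no exponent $\lambda_I$ is positive, or*

*(b) the regime is physical and each group with $\lambda_I>0$ is a single neuron.*

*Then*
$$h=h_\varepsilon+\sum_I\max\{\lambda_I,0\}\qquad\text{and}\qquad\beta_K=\beta_{\rm val}.$$

The first identity is a version of Pesin's formula, and the second identifies the next term. The slopes of the gain walks determine the linear part of $\mathbf E\,K(X_1^n)$, and their valleys determine the exponent of the remainder.

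The proof of Theorem 2 recovers $V_n$ digits of the bias from the text and $O(\log n)$ bits of advice. For linear recurrences, no advice is needed.

**Theorem 4.** *Let an excitatory model with a generic bias have $\varphi_x(s)=M_xs+b_x$, where $M_x$ and $b_x$ are rational. There is a knowledge extractor $g$, depending only on these matrices and vectors, such that along every trajectory*
$$U_n^{g,z}\ge V_n-O(\log n).$$
*Hence, under the hypotheses of Theorem 3, we have $\beta^+=\beta_K=\beta_{\rm val}$.*

For these regimes, inequality (F3) is an equality. A positive Hilberg exponent is equivalent to perigraphicness, and the facts are the digits of the bias.

## 6. Critical Models

We now evaluate the formula in families that pass from contraction to chaos.

**Definition 3** (balanced neuron). *An excitatory model with $d=1$ is balanced on a compact interval $\mathcal K$, with drift $\lambda$, if the following holds for some $\sigma>0$. For each $s\in\mathcal K$ and $X\sim\varepsilon(\cdot|s)$, the variable $\log\varphi'_X(s)$ has mean $\lambda$ and variance at least $\sigma^2$.*

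We say that the readout has a **monotone statistic** if, for some $\chi:\mathbb X\to\mathbb Q$, the function $m(s):=\sum_x\chi(x)\varepsilon(x|s)$ is computable and has a continuous positive derivative.

**Theorem 5** (edge of chaos). *Consider a regime of a balanced neuron with states in $\mathcal K$.*

*(a) If $\lambda<0$, or if $\lambda>0$ and the regime is physical, then $\Delta(n)=O(\log n)$ for every bias.*

*(b) If $\lambda=0$ and the bias is generic, then $\Delta(n)=\Theta(\sqrt n)$. If, in addition, the recurrent weights are computable, then $\mathbf E\,J_n=\Theta(\sqrt n)$ and $\log J_n/\log n\to1/2$ almost surely.*

*(c) If all assumptions of (b) hold and the readout has a monotone statistic, then for some knowledge extractor $g$, almost surely,*
$$U_n^{g,z}\ge\frac{\sqrt n}{\log^2n}\quad\text{for all large }n.$$
*Hence $\beta^+=\beta_K=1/2$.*

Here are two examples, each with twelve tokens. In both, $\theta\in(0,1)$ has algorithmically random digits.

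**A linear neuron.** The tokens are pairs $(a,y)$ with $a\in\{1/2,2\}$ and $y\in\{-2,\dots,3\}$. The update is
$$s\mapsto as-y+\theta.\tag{3}$$
The gate $a$ equals $2$ with probability $q\in(0,1)$, independently of the state. Given $a$, the digit $y$ has probability $\max\{0,1-|as+\theta-y|\}$, so it is a randomized rounding of $as+\theta$. To define the readout for all arguments, we clip $as+\theta$ to $[-2,3]$ and $q$ to $[0,1]$.

The interval $\mathcal K=[-1,1]$ is invariant, and the drift is $2q-1$. By Theorems 4 and 5, the physical regimes started from $\mathcal K$ are perigraphic exactly when $q=1/2$. In that case $\beta^+=\beta_K=1/2$.

**A tanh neuron.** The tokens are pairs $(x,y)$ with $x\in\{-2,\dots,3\}$ and $y\in\{0,1\}$. The update is
$$s\mapsto2\tanh(s-x)+\theta,$$
so the state lies in $\mathcal K=[-2,3]$. The log-gain is $\ell_x(s)=\log(2/\cosh^2(s-x))$. For $s\in\mathcal K$, the nearest $x$ gives $\ell_x(s)>0.6$, and the farthest gives $\ell_x(s)<-4$.

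Fix $\lambda\in[-1/2,1/2]$. Sample $x$ with probability proportional to $2^{\kappa\ell_x(s)}$, where the inverse temperature $\kappa=\kappa(s,\lambda)$ makes the mean of $\ell_x(s)$ equal to $\lambda$. This mean increases from $\min_x\ell_x(s)$ to $\max_x\ell_x(s)$, with a positive derivative in $\kappa$. Hence $\kappa$ is unique, smooth, and computable. We extend it to other arguments by clipping them. Independently, let $y=1$ with probability $1/(1+e^{-s})$.

The neuron is balanced, and $y$ is a monotone statistic. Its physical regimes are therefore perigraphic exactly when $\lambda=0$. In this example, the conditional probabilities of all tokens are bounded away from zero.

Exponents above $1/2$ arise when the gain walk has heavy-tailed runs.

**Theorem 6.** *For every $\beta\in(1/2,1)$, some recurrent model with $d=2$ has a physical regime with $\beta^+=\beta_K=\beta$.*

## 7. Discussion

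### 7.1. Does a Power Law for Facts Refute Every Finite Theory?

If a finite theory may contain real constants, the answer is no. A smooth neuron with one uncomputable weight can be perigraphic. What the semantic argument refutes is stability, in the sense of Theorem 1. Under the hypotheses of Theorem 3, it says more: a Hilberg exponent $\beta$ requires the expected valley depth to grow with exponent exactly $\beta$.

### 7.2. Is This Just a Real Number Used as a Database?

Storage alone does not explain the effect. In the examples of Section 6, the bias holds the same digits for every drift, and the update rule is also the same. Yet in physical regimes, the digits become facts only at zero drift.

With negative drift, remote digits rarely affect the text. With positive drift, they affect it strongly, but a small change of the unknown initial state would have the same effect. The two causes can be told apart when a contraction precedes an expansion.

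### 7.3. Which Assumptions Are Needed, and What Remains Open?

Genericity cannot be dropped. Take the update $s\mapsto as$, with zero bias and fair independent gates $a\in\{1/2,2\}$ as tokens. The regime $s_t\equiv0$ has $\beta_{\rm val}=1/2$ and $\beta_K=0$.

Chaotic regimes also need some restriction. Take $q=1$ in (3), so that $V_n=0$. Each step shifts the fractional part of $s_t+\theta$ by one binary digit. These digits may follow any stationary law, and the text reveals them.

We have not proved a converse to Theorem 1 for networks with couplings of both signs. For nonlinear excitatory networks, we have proved $\beta^+=\beta_K>0$ only in the setting of Theorem 5(c). We also do not know whether a zero Lyapunov exponent forces a power law under a fixed-temperature softmax readout, since our tanh example adapts its temperature to the state.

Finally, all results assume exact arithmetic. A recurrent network run at fixed precision is a finite-state model, and the refutation of [1] applies to it.

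## 8. Conclusions

For the excitatory regimes covered by Theorem 3, Hilberg's law is equivalent to a dynamical property: the valleys of the log-Jacobian deepen at a power-law rate. For rational linear recurrences, it is also equivalent to perigraphicness. A critical balanced neuron satisfies the law with exponent $1/2$, although neither an infinite table nor a Zipf distribution appears in its definition. Whether any such mechanism operates in natural language is an empirical question that these theorems leave open.

## Appendix A. Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model and the process, but not on $n$ or the realization. We take $n$ sufficiently large.

**Lemma A1.** *Let $\tilde s_0$ and $\tilde\omega$ be dyadic vectors written with $b\le Cn$ binary digits in total, and put $\tilde s_t=f_{X_t}(\tilde s_{t-1},\tilde\omega)$. If $\|\tilde\omega-\omega\|\le n^{-2}$ and $\|\tilde s_t-s_t\|\le2n^{-2}$ for $0\le t\le n$, then*
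$$K(X_1^n)\le-\sum_{t=1}^n\log\varepsilon(X_t|s_{t-1})+b+C\log n.$$

*Proof.* For any string $x_1^n$, compute the orbit of $\tilde s_0$ along that string and put
$$Q(x_1^n):=\prod_{t=1}^n\frac{\varepsilon(x_t|\tilde s_{t-1},\tilde\omega)+1/n}{1+|\mathbb X|/n}.$$
This is a computable probability distribution with a description of $b+C\log n$ bits. By the Lipschitz condition, along the actual text each numerator is at least $\varepsilon(X_t|s_{t-1})$. The product of the denominators is at most $e^{|\mathbb X|}$. Shannon–Fano coding gives the claim. □

**Lemma A2.** *Let $\Gamma\ge0$ and $\delta=2^{-2\Gamma}n^{-4}$. Let $B_1,\dots,B_n$ be matrices such that all products $B_t\cdots B_{u+1}$ have norm at most $2^\Gamma$. Suppose that $\|e_0\|\le\delta$ and that*
$$\|e_t-B_te_{t-1}\|\le C(\|e_{t-1}\|^2+\delta)\quad\text{whenever }\|e_{t-1}\|\le n^{-2}.$$
*Then $\|e_t\|\le2^{-\Gamma}n^{-2}$ for all $t\le n$.*

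*Proof.* If the claim holds before time $t$, then $\|e_j\|^2\le\delta$ for $j<t$. Unrolling the recursion gives
$$\|e_t\|\le2^\Gamma(1+2Cn)\delta\le2^{-\Gamma}n^{-2}.\qquad\square$$

**Proof of Theorem 1.** Take $\Gamma=G_n$, which is at most $Cn$. Round $s_0$ and $\omega$ to within the $\delta$ of Lemma A2. This requires $(d+p)(2G_n+4\log n+C)$ digits. By Taylor's formula, Lemma A2 applies to $e_t=\tilde s_t-s_t$ and $B_t=A_t$. Lemma A1 then yields
$$\mathbf E\,K(X_1^n)\le nh_\varepsilon+2(d+p)\,\mathbf E\,G_n+C\log n.$$
It remains to use $h_\varepsilon\le h$ and (F3). □

From now on, the model is excitatory. When we work within one group, we omit the superscript $I$.

Fix a box containing the unit neighborhood of all states of the trajectory. On this box, the entries of the Jacobian of a group lie in $[c,C]$, and their logarithms are Lipschitz. By the first property, applied to the leftmost factor of $D_{u,t}$, all coordinates of $D_{u,t}\mathbf 1$ are within a constant factor of $\|D_{u,t}\|$. It follows that
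$$c\|D_{v,t}\|\,\|D_{u,v}\|\le\|D_{u,t}\|\le\|D_{v,t}\|\,\|D_{u,v}\|\qquad(u\le v\le t).$$
Therefore,
$$\big|\log\|D_{u,t}\|-(S_t-S_u)\big|\le C,\qquad|S_t-S_{t-1}|\le C.\tag{A1}$$

**Lemma A3.** *If $V_n\ge1$, then there are a group and times $0\le u<v<t\le n$ such that, for all $u\le i\le j\le t$,*
$$\|D_{u,j}\|\le C,\qquad\|D_{i,j}\|\le C2^{V_n},\qquad D_{v,t}\mathbf 1\ge c\,2^{V_n}\mathbf 1.$$

*Proof.* Take a group and a triple that attain $V_n$. Then $v$ minimizes $S$ on $[u,t]$, since otherwise there would be a deeper valley. Move $u$ to the last time before $v$, and $t$ to the first time after $v$, at which $S\ge S_v+V_n$. Now $S_v\le S_j\le S_v+V_n+C$ throughout $[u,t]$. The claims follow from (A1). □

Let $K'$ denote prefix complexity relative to an oracle for the recurrent weights.

**Lemma A4.** *For every integer $L\le V_n$, we have $K'(z_1^L\,|\,X_1^n)\le C\log n$.*

*Proof.* We may assume $V_n\ge1$. Take the group and times from Lemma A3. Let $\tilde s_u$ be a dyadic approximation of $s_u$ within $n^{-4}$. Let $y$ be such an approximation of the first coordinate of $s_t$ in this group.

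For $\vartheta\in\mathbb R$, run the group from $\tilde s_u$ along $X_{u+1}^t$ with bias $\vartheta$. Let $\Psi(\vartheta)$ be the first coordinate of the final state. The maps $\varphi_x$ preserve the coordinatewise order, so $\Psi$ is strictly increasing.

Put $\delta=2^{-V_n}n^{-3}$. We claim that
$$\Psi(\theta-\delta)<y<\Psi(\theta+\delta).\tag{A2}$$
For the bias $\theta\pm\delta$, the deviation from the true orbit satisfies
$$e_j=\bar A_je_{j-1}\pm\delta\mathbf 1,$$
where $\bar A_j$ is the average of the Jacobian over the segment from $s_{j-1}$ to $s_{j-1}+e_{j-1}$. Writing $\bar D$ for the products of these averages, we obtain
$$e_j=\bar D_{u,j}e_u\pm\delta\sum_{i=u+1}^j\bar D_{i,j}\mathbf 1.$$

Suppose that all deviations before time $j$ have norm at most $1/n$. Then the entries of each $\bar A_i$ with $i\le j$ are within a factor $e^{C/n}$ of those of $A_i$. By positivity, the entries of the products $\bar D$ are within a factor $e^C$ of those of the products $D$. Lemma A3 gives
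$$\|e_j\|\le Cn^{-4}+Cn^{-2}\le1/n.$$
By induction, these estimates hold up to time $t$.

At time $t$, every term of the sum is nonnegative. Keeping only the term $i=v$, we see that every coordinate of $\pm e_t$ is at least $cn^{-3}-Cn^{-4}>n^{-4}$. This proves (A2).

Thus the equation $\Psi(\vartheta)=y$ has a unique root, which lies within $\delta$ of $\theta$. The root is computable from the oracle, the text, and the data $I,u,t,\tilde s_u,y$. These data take $C\log n$ bits. Given also $L$ and a bounded number of bits to resolve rounding, we obtain $z_1^L$. □

**Proof of Theorem 2.** For $x\in\mathbb X^n$, let $L(x)$ be the largest integer $L\le Cn$ such that $K'(z_1^L|x)\le C\log n$. For suitable constants, Lemma A4 gives $L(X_1^n)\ge V_n-1$.

Fix $L$. For each $x$ with $L(x)=L$, append to a shortest program for $x$ a short program that turns $x$ into $z_1^L$. This gives distinct self-delimiting oracle programs for $z_1^L$. By the relativized coding theorem [22] and genericity,
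$$\sum_{x:\,L(x)=L}2^{-K(x)}\le n^C\,2^{-K'(z_1^L)}\le Cn^C\,2^{-L}.$$
Multiplying by $2^L$ and summing over $L$ gives $\sum_x2^{-K(x)+L(x)}\le n^C$. By Gibbs' inequality,
$$\mathbf E\,[K(X_1^n)-L(X_1^n)]\ge H(X_1^n)-C\log n.\qquad\square$$

For a group, define the largest rise and the largest fall by
$$R_n:=\max_{0\le u\le t\le n}(S_t-S_u),\qquad F_n:=\max_{0\le u\le t\le n}(S_u-S_t).$$

**Lemma A5.** *Consider a trajectory and a group $I$ with a constant exponent $\lambda_I$. If $\lambda_I\le0$, then $\mathbf E\,R_n=o(n)$ and $\operatorname{hilb}\mathbf E\,R_n=\operatorname{hilb}\mathbf E\,V_n^I$. If $\lambda_I\ge0$, then the same holds for $F_n$.*

*Proof.* Let $\lambda_I\le0$. Almost surely, $\max_{t\le n}|S_t-\lambda_It|=o(n)$, so $R_n/n\to0$. Bounded convergence gives $\mathbf E\,R_n=o(n)$. Clearly, $V_n^I\le R_n$.

Let the largest rise on $[0,n]$ run from time $t_1$ to time $t_2$. Let the largest rise $R_n'$ on $[n,2n]$ run from $t_3$ to $t_4$. Since $R_{2n}\ge S_{t_4}-S_{t_1}$ and $R_{2n}\ge R_n$, we have
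$$R_n+R_n'-R_{2n}\le\min\{S_{t_2}-S_{t_3},\;S_{t_4}-S_{t_3}\}\le V^I_{2n}.$$
By stationarity and (A1), $|\mathbf E\,R_n'-\mathbf E\,R_n|\le C$. Hence
$$2\mathbf E\,R_n-\mathbf E\,R_{2n}\le\mathbf E\,V^I_{2n}+C,$$
and (F1) gives the claim.

For falls, the same argument applies. The corresponding defect is at most $\min\{S_{t_1}-S_{t_2},\,S_{t_3}-S_{t_2}\}\le V^I_{2n}$. □

The next lemma combines a standard construction of equilibrium states [25] with the volume argument used in data-rate theorems of control theory [26].

**Lemma A6.** *In a physical regime with constant exponents, let $\mathcal U$ be any set of neurons that form singleton groups. Then $h\ge h_\varepsilon+\sum_{i\in\mathcal U}\lambda_i$.*

*Proof.* Primes refer to the model started from the uniform distribution, and $h_{\rm d}$ is differential entropy for that model. We have
$$H'(X_1^n)\ge H'(X_1^n|s_0)+h_{\rm d}(s_0^{\mathcal U})-h_{\rm d}(s_0^{\mathcal U}|X_1^n).$$
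Given the text, the map $s_0^{\mathcal U}\mapsto s_n^{\mathcal U}$ is injective, and the logarithm of its Jacobian determinant is $\sum_{i\in\mathcal U}S_n^i$. Since the states are bounded,
$$h_{\rm d}(s_0^{\mathcal U}|X_1^n)=h_{\rm d}(s_n^{\mathcal U}|X_1^n)-\sum_{i\in\mathcal U}\mathbf E'S_n^i\le C-\sum_{i\in\mathcal U}\mathbf E'S_n^i.$$
Thus $H'(X_1^n)\ge n\int\psi\,d\mu_n-C$ for the continuous function
$$\psi:=H\big(\varepsilon(\cdot|s_0)\big)+\sum_{i\in\mathcal U}\log(\varphi^i_{X_1})'(s_0^i).$$

Next, cut the text into blocks of length $k$ and average over the $k$ offsets. Subadditivity and concavity of entropy give
$$H'(X_1^n)\le\frac nk\,H_{\mu_n}(X_1^k)+k\log|\mathbb X|.$$
Divide both estimates by $n$, pass to the limit along the subsequence defining the regime, and let $k\to\infty$. We obtain $h\ge\mathbf E\,\psi=h_\varepsilon+\sum_{i\in\mathcal U}\lambda_i$. □

**Proof of Theorem 3.** Theorem 2 gives $\beta_K\ge\beta_{\rm val}$. For the converse, let $\mathcal U$ be the set of neurons with positive exponents. Let $\Gamma_n$ be a suitable constant plus the maximum of $R_n^I$ over groups with $\lambda_I\le0$ and of $F_n^i$ over $i\in\mathcal U$. By Lemma A5,
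$$\mathbf E\,\Gamma_n=o(n),\qquad\operatorname{hilb}\mathbf E\,\Gamma_n=\beta_{\rm val}.\tag{A3}$$

We may assume that the groups are autonomous for all weight vectors. Indeed, we can evaluate the update of each group with the other coordinates set to zero, which does not change the true dynamics.

Round $\omega$ to $\tilde\omega$ within $\delta=2^{-2\Gamma_n}n^{-4}$. For each group with $\lambda_I\le0$, round its initial state within $\delta$ as well. By (A1) and Lemma A2, its approximate orbit stays within $n^{-2}$ of the true one.

For a neuron $i\in\mathcal U$, we first construct an orbit $\hat s_t=s_t+e_t$ of the weights $\tilde\omega$ backwards in time, starting from $e_n=0$. Suppose that $|e_t|\le n^{-2}$. The derivative of the update is bounded away from zero, so $\hat s_t$ has a preimage with $|e_{t-1}|\le C(|e_t|+\delta)$. Taylor's formula then gives
$$|e_{t-1}-A_t^{-1}e_t|\le C(e_t^2+\delta).$$
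Products of consecutive $A_t^{-1}$ are at most $2^{F_n^i}$. Lemma A2, read in reversed time, shows that the construction continues down to time $0$ with $|e_t|\le n^{-2}$.

Now round $\hat s_0$ to $\tilde s_0$ within $2^{-S_n^i-F_n^i}n^{-3}$. While $|\tilde s_{t-1}-\hat s_{t-1}|\le n^{-2}$, the next step multiplies this difference by at most $A_t(1+Cn^{-2})$. Since $S_t^i\le S_n^i+F_n^i$, the difference never exceeds $2n^{-3}$.

Lemma A1 therefore applies with
$$b\le\sum_{i\in\mathcal U}S_n^i+C(\Gamma_n+\log n).$$
For a single neuron, $\mathbf E\,S_n^i=n\lambda_i$. Hence
$$nh\le\mathbf E\,K(X_1^n)\le n\Big(h_\varepsilon+\sum_{i\in\mathcal U}\lambda_i\Big)+C(\mathbf E\,\Gamma_n+\log n).$$
The coefficient of $n$ on the right is at most $h$. In case (a), this is the inequality $h_\varepsilon\le h$, and in case (b), it is Lemma A6. By (A3), the coefficient equals $h$, and
$$\Delta(n)\le C(\mathbf E\,\Gamma_n+\log n).\tag{A4}$$
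Thus $\beta_K\le\beta_{\rm val}$. Note that (A4) did not use genericity. □

We need one observation about random digits. Suppose that $|\vartheta-\theta|\le2^{-L}$ and that the two numbers differ within their first $k$ fractional digits, where $k<L$. Then $\theta$ is within $2^{-L}$ of a multiple of $2^{-k}$, so $z_{k+1}=\dots=z_L$. Hence $K(z_1^L)\le k+O(\log L)$. For algorithmically random $z$, it follows that
$$|\vartheta-\theta|\le2^{-L}\ \Longrightarrow\ \text{the first }L-O(\log L)\text{ digits of }\vartheta\text{ and }\theta\text{ agree}.\tag{A5}$$

**Proof of Theorem 4.** The matrices $D_{u,t}$ are now rational and determined by the text. In each group,
$$s_t=D_{u,t}s_u+\sum_{j=u+1}^tD_{j,t}b_{X_j}+\theta\sum_{j=u+1}^tD_{j,t}\mathbf 1.$$
For $u<t$, let $\zeta_{u,t}$ and $\alpha_{u,t}\ge1$ be the first coordinates of the two sums. Since the states are bounded,
$$\Big|\theta+\frac{\zeta_{u,t}}{\alpha_{u,t}}\Big|\le C\,\frac{1+\|D_{u,t}\|}{\alpha_{u,t}}.$$

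The extractor chooses the group and the times that minimize the fraction on the right. It outputs the digits of $-\zeta_{u,t}/\alpha_{u,t}$. If $V_n\ge1$, then Lemma A3 bounds the minimum by $C2^{-V_n}$, and (A5) gives $U_n^{g,z}\ge V_n-O(\log n)$. If $V_n<1$, this inequality is trivial.

Thus $\beta^+\ge\beta_{\rm val}$. The last assertion follows from (F3) and Theorem 3. □

**Proof of Theorem 5.** The process $S_t-\lambda t$ is a martingale with bounded increments and conditional variances at least $\sigma^2$. In particular, the Lyapunov exponent equals $\lambda$ almost surely.

*(a)* Let $\lambda<0$. By Azuma's inequality, for $r>0$ and $k\ge1$,
$$P(S_{u+k}-S_u\ge r)\le\exp\big(-c(r+|\lambda|k)^2/k\big)\le e^{-cr}.$$
Hence $P(R_n\ge r)\le n^2e^{-cr}$ and $\mathbf E\,R_n=O(\log n)$. For $\lambda>0$, the same argument bounds $\mathbf E\,F_n$. In both cases, (A4) gives the claim.

*(b)* By Doob's inequality, $\mathbf E\,G_n\le2\mathbf E\max_{t\le n}|S_t|\le C\sqrt n$. Theorem 1 gives $\Delta(n)\le C\sqrt n$. Therefore also
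$$\mathbf E\,J_n=2\Delta(n)-\Delta(2n)+O(1)\le C\sqrt n.$$

For the lower bound, put $r=\sigma\sqrt n/12$, which exceeds the bound on the increments. Wait until the walk has moved by at least $r$, and then until it has moved by at least $r$ from its new position. Each displacement is at most $2r$ in absolute value. By optional stopping, each stage has conditional expected duration at most $4r^2/\sigma^2$, and each direction has conditional probability at least $1/3$.

Thus the first move is down and the second is up with probability at least $1/9$. By Markov's inequality, the total duration exceeds $n$ with probability at most $1/18$. Consequently,
$$P\big(V_n\ge\sigma\sqrt n/12\,\big|\,(s_j,X_j)_{j\le0}\big)\ge1/18.\tag{A6}$$
Theorem 2 now gives $\Delta(n)\ge c\sqrt n$.

Suppose that the recurrent weights are computable. Let $V_n^-$ be the valley depth on $[-n,0]$. By Lemma A4, the first $\lfloor\min\{V_n^-,V_n\}\rfloor$ digits of $z$ have complexity $O(\log n)$ given either half of the text. For strings of length $O(n)$, there is a standard inequality [22]:
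$$K(w)\le K(w|x)+K(w|y)+K(x)+K(y)-K(x,y)+O(\log n).$$
It yields
$$J_n\ge\min\{V_n^-,V_n\}-O(\log n).\tag{A7}$$
Applying (A6) to both halves gives $\mathbf E\,J_n\ge c\sqrt n$.

For the almost sure claim, take $k_n=\lfloor\log^3n\rfloor$ consecutive blocks of length $\lfloor n/k_n\rfloor$ in $[0,n]$. Call a block *good* if it contains a valley of depth at least
$$r_n:=\frac{\sigma}{12}\sqrt{\lfloor n/k_n\rfloor}=\Theta\Big(\frac{\sqrt n}{\log^{3/2}n}\Big).$$
By (A6), the number of good blocks stochastically dominates a binomial variable with parameters $k_n$ and $1/18$. The probability of fewer than $k_n/36$ good blocks is therefore at most $e^{-ck_n}$, which is summable in $n$.

Almost surely, there are thus at least $k_n/36$ good blocks for all large $n$. The same holds on $[-n,0]$. Inequality (A7) gives $\liminf\log J_n/\log n\ge1/2$, and (F2) gives the matching upper bound.

*(c)* Fix an integer $B$ such that $\theta$ and $\mathcal K$ lie in $[-B+1,B-1]$. Put $T=\sqrt n\log n$. For a pair $(\tilde s_0,\vartheta)$, define $\tilde s_t=\varphi_{X_t}(\tilde s_{t-1})+\vartheta$. Call the pair *admissible* if, for all $t\le n$,
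$$|\tilde s_t|\le B,\qquad\Big|\sum_{j=1}^t\big[\chi(X_j)-m(\tilde s_{j-1})\big]\Big|\le2T.$$

The extractor searches a grid of mesh $2^{-n^2}$ in $[-B,B]^2$. It uses a terminating approximate test that accepts only admissible pairs and accepts every pair satisfying the stronger bounds $B-1/2$ and $3T/2$. It outputs the digits of the first accepted $\vartheta$, or the symbol $2$ if there is none.

By Azuma's inequality and the Borel–Cantelli lemma, almost surely for all large $n$, the sums for the true pair $(s_0,\theta)$ are at most $T$ in absolute value. The orbit of the nearest grid point stays within $C^n2^{-n^2}$ of the true orbit, so that point is accepted. We work on this event and assume also that there are at least $k_n/36$ good blocks.

We show that every admissible pair satisfies $|\vartheta-\theta|<2^{-r_n/2}$. Suppose instead that $\delta:=\vartheta-\theta\ge2^{-r_n/2}$. The case of the opposite sign is symmetric. The gap $e_t=\tilde s_t-s_t$ obeys
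$$e_t=\bar A_te_{t-1}+\delta,\qquad c\le\bar A_t\le C,\qquad|\log\bar A_t-\log A_t|\le C|e_{t-1}|.$$
Let $\tau$ be the first time with $e_\tau\ge0$, or $n+1$ if there is none. The gap is negative before $\tau$ and at least $\delta$ after $\tau$.

The partial sums of $m(\tilde s_j)-m(s_j)$ are at most $3T$ in absolute value. Their terms change sign at most once, and $m'\ge c$ on $[-B,B]$. Hence
$$\sum_{j=0}^{n-1}|e_j|\le CT.\tag{A8}$$

All blocks but at most one lie within $[\tau,n]$ or within $[0,\tau-1]$. Let $(u,v,t)$ be a valley of depth at least $r_n$ in such a block.

If the block lies in $[\tau,n]$, then $e_v\ge\delta$ and $e_j\ge\bar A_je_{j-1}$. Along the rise, we obtain
$$\log(2B)\ge\log e_t\ge\log\delta+r_n-C\sum_{j=v}^{t-1}|e_j|.$$

If the block lies in $[0,\tau-1]$, then $|e_j|\le\bar A_j|e_{j-1}|$. Moreover, $e_{v+1}<0$ implies $|e_v|\ge c\delta$. Along the fall, we obtain
$$\log(c\delta)\le\log|e_v|\le\log(2B)-r_n+C\sum_{j=u}^{v-1}|e_j|.$$

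Since $\log\delta\ge-r_n/2$, in either case the block contributes at least $cr_n$ to the sum in (A8). This sum is therefore at least $ck_nr_n\ge c\sqrt n\log^{3/2}n$, which contradicts (A8) for large $n$.

By (A5), we conclude that, for large $n$,
$$U_n^{g,z}\ge r_n/2-O(\log n)\ge\sqrt n/\log^2n.$$
Hence $\beta^+\ge1/2$, and (F3) gives equality. □

**Proof of Theorem 6.** Put $\alpha=1/\beta\in(1,2)$. The first neuron is (3), with randomized rounding and an algorithmically random bias. Its gates are now $a\in\{2,2^{-M}\}$, for an integer $M$ chosen below.

The second neuron is a timer $r\in[0,1/2]$. It is updated to $r-r^2$ if $a=2$ and reset to $1/2$ otherwise. The readout chooses $a=2^{-M}$ with probability $\alpha r$, clipped to $[0,1]$ outside this range.

After a reset, the successive timer values satisfy $r_j\sim1/j$. The number $N$ of expanding steps before the next reset thus has the tail
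$$P(N\ge k)=\prod_{j<k}(1-\alpha r_j)=k^{-\alpha+o(1)}.$$
Choose $M>\mathbf E\,N$, and take a physical regime started from $[-1,1]\times[1/4,1/2]$. A first reset occurs almost surely, so in this regime the resets form a stationary renewal process. The first neuron has a constant negative exponent.

We show that its largest rise satisfies $\operatorname{hilb}\mathbf E\,R_n=1/\alpha$. Fix $\eta>0$. With probability tending to one, the window $[0,n]$ contains the first $\lfloor cn\rfloor$ complete runs, and one of them is longer than $n^{1/\alpha-\eta}$. This gives the lower bound.

For the upper bound, the initial incomplete run has tail at most $k^{1-\alpha+o(1)}$. Its expected contribution is therefore at most $n^{2-\alpha+o(1)}\le n^{1/\alpha+o(1)}$. Let $N_1,N_2,\dots$ be the subsequent runs. Since $M>\mathbf E\,N$, every rise after the first reset is at most
$$M+2\max_{j\le n}\Big|\sum_{i=1}^j(N_i-\mathbf E\,N)\Big|.$$
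For $1<\gamma<\alpha$, the von Bahr–Esseen inequality [27] bounds the $\gamma$th absolute moment of a sum of independent centered variables by twice the sum of their $\gamma$th absolute moments. Together with Doob's inequality, it bounds the expectation of the last display by $O(n^{1/\gamma})$. Letting $\gamma\to\alpha$ gives the upper bound.

The first neuron and the text form a trajectory of a rational linear excitatory recurrence. Theorem 4 and Lemma A5 give $\beta^+\ge1/\alpha$.

Finally, the full Jacobian is diagonal, and the timer's entries lie in $[0,1]$. Hence $G_n=R_n$, and Theorem 1 gives $\beta^+\le\beta_K\le1/\alpha$. □
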